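\documentclass[11pt,fleqn]{article}

\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\mn}[1]{\mbox{\sf #1}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\quo}[1]{\ulcorner #1\urcorner}
\newcommand{\ev}[1]{\llbracket #1\rrbracket}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\TRUE}{\mbox{\sc t}}
\newcommand{\FALSE}{\mbox{\sc f}}
\newcommand{\nbg}{\mbox{\sc nbg}}
\newcommand{\zf}{\mbox{\sc zf}}
\newcommand{\zfc}{\mbox{\sc zfc}}
\newcommand{\tC}{\mathsf{C}}
\newcommand{\tV}{\mathsf{V}}
\newcommand{\tE}{\mathsf{E}}
\newcommand{\DL}{\mathbf{D}_L}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Sec}{\mathrm{Sec}}
\newcommand{\Ap}{\mathrm{Ap}}
\newcommand{\Nat}{\mathsf{Nat}}
\newcommand{\Num}{\mathsf{Num}}
\newcommand{\Enum}{\mathsf{Enum}}
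\newcommand{\dt}{\mathrel{.}}
\newcommand{\res}{\mathord{\upharpoonright}}
\renewcommand{\phi}{\varphi}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{infrule}{Rule}
\newtheorem{axs}{Axiom Schemas}

\title{\bf Countable Proofs for Chiron:\\ Completeness for All Formulas
over Tame Theories, and a Prefix Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\noindent
Chiron is W.~M.~Farmer's version of {\nbg} set theory with types,
undefinedness, quotation, and evaluation.  The completeness theorem
stated for it excludes evaluation both from the axioms and from the
formula to be proved.  We give a sound infinitary proof system for the
standard semantics of Chiron that is complete for \emph{all} formulas
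over every \emph{tame} theory.  In a tame axiom, quantifiers over
syntax and universal quantifiers over classes may alternate freely
above a final block of existential quantifiers.  Proofs are countable
trees of auxiliary first-order assertions, governed by an
$\omega$-rule and an infinite descent condition.  Well-founded trees
suffice when each axiom is eval-free, semantically closed, or
universal.  We then classify axioms by the prefix of quantifiers on
which the arguments of their evaluations may depend.  For a finite
language, if {\zf} is consistent, logical consequence is
$\Pi^1_1$-complete, $\Pi^1_2$-complete, or $\Pi^2_1$-complete
according to the prefix.  Our system is complete in the first two
cases.  In the third, no sound system is complete if its proofs are
sets of reals checked by a formula of second-order arithmetic.  We
also show that the theories covered by the original theorem have no
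standard models, and that no effective system with finite proofs is
sound and complete over a satisfiable recursively enumerable theory,
even for eval-free formulas.
\end{abstract}

\tableofcontents

\section{Introduction}

The reach of a completeness theorem has two dimensions: the theories
from which one may reason and the formulas that one may prove.  In
first-order logic neither needs to be restricted.  Matters are
different in a logic with \emph{quotation}, which names the syntax tree
of an expression, and \emph{evaluation}, which returns the value of the
expression that a syntax tree represents.  In such a logic an axiom
schema or the specification of a symbolic algorithm is a single
formula.  But the value of that formula can depend on variables that do
not occur in it, and even on all variables at once.

Chiron~\cite{Chiron} is a logic of this kind built on
von-Neumann-Bernays-G\"odel ({\nbg}) set theory.  Its principal
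metatheorem~\cite[Theorem 8.6.3]{Chiron} asserts that a Hilbert-style
system is complete for eval-free formulas over eval-free normal
theories.  Farmer later added quotation and evaluation to simple type
theory in the logics $\mathcal{Q}_0^{\rm uqe}$~\cite{Quqe} and
$\mbox{\sc ctt}_{\rm qe}$~\cite{CTTqe}, and the completeness theorems
stated there are again limited to eval-free formulas.  We know of no
published completeness theorem for Chiron that covers evaluation.

We keep Chiron's standard semantics and prove the following.
\begin{enumerate}

\item There is a sound proof system $\DL$, whose proofs are countable
trees, that is complete for all formulas over all \emph{tame} theories
(Theorems~\ref{thm:sound} and~\ref{thm:complete}).  Its well-founded
proofs are already complete for all formulas over all \emph{regular}
theories.  These include the eval-free theories and all theories with
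semantically closed axioms, however they use evaluation.

\item For every quantifier prefix, we determine the complexity of
consequence from axioms with that prefix
(Theorem~\ref{thm:trichotomy}).  The result is shown in
Table~\ref{tab:main}.  It assumes an effective language that has a
structure with at least $2^{\aleph_0}$ sets.  For a finite language
this amounts to the consistency of {\zf}.

\end{enumerate}
The upper bounds in the table hold for arbitrary conclusions, and the
lower bounds hold for eval-free conclusions.  Thus the complexity is
governed by the use of evaluation in the axioms.  The last line shows
that the restriction on theories in the first result cannot be relaxed
by admitting any further prefix.

\begin{table}[t]
\begin{center}
\begin{tabular}{|p{0.40\textwidth}|l|l|}\hline
\textbf{Prefix of the axioms} & \textbf{Consequence} &
\textbf{Proofs in $\DL$}\\ \hline
No existential quantifier & $\Pi^1_1$-complete & well-founded suffice\\ \hline
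An existential quantifier, but none over classes before a universal one
& $\Pi^1_2$-complete & descent is needed\\ \hline
An existential quantifier over classes before a universal one &
$\Pi^2_1$-complete & do not suffice\\ \hline
\end{tabular}
\end{center}
\caption{The Prefix Trichotomy.}\label{tab:main}
\end{table}

The proofs of~\cite{Chiron} are finite and ours are not, so the
comparison needs a comment.  Every normal theory contains a fixed
kernel of defining axioms, and the eval-free part of this kernel has no
standard model (Proposition~\ref{prop:kernel}).  Repairing the kernel
would not restore effective finite proofs, since the eval-free
consequences of a satisfiable theory never form an arithmetical set
(Proposition~\ref{prop:arith}).  Our theorems do not assume the kernel.
They apply to any replacement for it whose axioms are regular or tame.

Several of our tools are classical.  The $\omega$-rule and its
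completeness for $\omega$-models are due to Henkin~\cite{Henkin} and
Orey~\cite{Orey}, and we use a search tree in the manner of
Sch\"utte~\cite{Schuette}.  Attaching an environment to an expression
instead of substituting into it is the idea behind explicit
substitutions~\cite{ACCL}.  Formulas that depend on infinitely many
variables were studied by Keisler~\cite{Keisler}.  The form of our
condition on infinite branches comes from Brotherston and
Simpson~\cite{BS}.  Provability in their system is
$\Pi^1_1$-complete~\cite{IT}, so the condition itself has to be
different here.  The second line of Table~\ref{tab:main} parallels the
logic of Mostowski's $\beta$-models and Girard's $\beta$-proofs
(see~\cite{Apt,Jeon}), and the third parallels Scott's undefinability
theorem for $L_{\omega_1\omega_1}$ (see~\cite{Karp}).  Our contribution
is the treatment of evaluation: the locality and refutation lemmas,
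the resulting completeness theorem, and the classification.

Section~\ref{sec:overview} explains the method.
Sections~\ref{sec:syntax} and~\ref{sec:semantics} recall Chiron and
define the classes of formulas that we need.
Section~\ref{sec:examples} gives examples, including the axioms used in
the lower bounds.  Section~\ref{sec:ps} defines $\DL$ and proves
soundness and completeness, and section~\ref{sec:complexity} proves the
trichotomy.  Section~\ref{sec:conclusion} lists some remaining
problems.  The metatheory is {\zfc}.

\section{Overview}\label{sec:overview}

A Henkin construction for Chiron meets three obstacles.

First, the syntax trees of a standard model are exactly the finite
trees of the metatheory.  This calls for a rule with one premise for
each expression.

Second, there are no spare names for witnesses.  An evaluation can read
any variable, and a new constant changes the set of expressions over
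which a formula quantifies.  We therefore reason with first-order
\emph{assertions} about the values of Chiron expressions.  The
variables and constants of assertions cannot be quoted or evaluated.

Third, an axiom must be true under every assignment.  A countable model
has $2^{\aleph_0}$ assignments, whereas assertions describe only the
finite variants of one of them.  This does no harm if the failure of an
axiom always shows in a finite part of the assignment, which is the
regular case.  The failure of a tame axiom need not show in any one
finite part, but it can be read from all the finite parts together.
An infinite branch of a proof can display all of them.  We accept an
infinite branch precisely when it displays the failure of an axiom in
this way.

\section{Syntax}\label{sec:syntax}

\subsection{Expressions}

We summarize~\cite[section 3]{Chiron}.  The set
$\sS=\{s_0,s_1,\ldots\}$ of \emph{symbols} includes finitely many key
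words, such as \mn{type}, \mn{formula}, \mn{var}, and \mn{eval}.  A
\emph{language} $L$ has a countable set $\sO$ of \emph{operator names},
including 18 built-in names.  It specifies for each name whether each
argument, and the result, is a type, a term, or a formula.  $L$ is
\emph{finite} if $\sO$ is finite, and \emph{effective} if $\sO$ and
this specification are computable.  The set $\sE_L$ of
\emph{expressions} is generated from $\sS\cup\sO$ by forming finite
lists.

A \emph{kind} is \mn{type}, \mn{formula}, or a type; these are the
kinds for types, formulas, and terms, respectively.  An \emph{operator}
$(o::k_1,\ldots,k_{m+1})$ consists of a name and a \emph{signature} of
kinds that match the specification of the name.  We call types, terms,
and formulas \emph{phrases}.  They are the expressions whose compact
notations are generated as follows, where $x\in\sS$ and $e\in\sE_L$.
\[
\begin{array}{ll}
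\text{Types }\alpha,\beta: &
 \alpha(a),\quad \Lambda x:\alpha\dt\beta,\quad \ev{a}_{\rm ty}.\\
\text{Terms }a,b,c: &
 (x:\alpha),\quad b(a),\quad \lambda x:\alpha\dt b,\quad \mn{if}(A,b,c),\\
& \iota x:\alpha\dt B,\quad \epsilon x:\alpha\dt B,\quad
 \quo{e},\quad \ev{a}_\alpha.\\
\text{Formulas }A,B: & \exists x:\alpha\dt B,\quad \ev{a}_{\rm fo}.
\end{array}
\]
In addition, the \emph{application}
$(o::k_1,\ldots,k_{m+1})(e_1,\ldots,e_m)$ of an operator to phrases of
the specified sorts is a phrase of the sort given by $k_{m+1}$.  Each
term is assigned a type by a computable rule whose details we do not
need.

The \emph{binders} are $\Lambda,\lambda,\exists,\iota,\epsilon$.  The
phrase $\quo{e}$ is a \emph{quotation}, and $\ev{a}_k$ is an
\emph{evaluation} with \emph{argument} $a$.  The \emph{subphrases} of a
phrase are the phrase itself and the phrases from which it is built,
including types in signatures but nothing inside a quotation.  An
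expression is \emph{eval-free} if \mn{eval} occurs in it only inside
quotations.  A number $n$ is \emph{adequate} for an expression if all
members of $\sS$ that occur in it are among $s_0,\ldots,s_{n-1}$.  Let
$X_n$ be the set of expressions for which $n$ is not adequate.

The built-in operators provide the types $\tV$ of sets and $\tC$ of
classes, membership, the equalities $=_{\rm ty}$, $=_\alpha$, $\equiv$
for the three sorts, and $\neg$ and $\vee$.  They also provide the
\emph{construction types}
\[\tE,\ \tE_{\rm sy},\ \tE_{\rm on},\ \tE_{\rm op},\ \tE_{\rm ty},\
\tE_{\rm te},\ \tE_{\rm fo},\]
which \emph{represent} the sets of expressions, symbols, operator
names, operators, types, terms, and formulas.  We use the following
abbreviations: $A\wedge B$ for $\neg(\neg A\vee\neg B)$, $A\supset B$
for $\neg A\vee B$, $\forall x:\alpha\dt B$ for
$\neg\exists x:\alpha\dt\neg B$, $a=b$ for $a=_\tC b$,
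$a\downarrow\alpha$ for $a=_\alpha a$, and the bare variable $x$ for
$(x:\tC)$.

An application is \emph{plain} if every type in its signature is $\tC$.
For an application $e$, let $e^\circ$ be the plain application with the
same name and arguments.

\subsection{Flat and Tame Formulas}

A phrase is \emph{flat} if the following holds for each of its
subphrases $\star\,x:\alpha\dt e'$, where $\star$ is a binder: whenever
$\ev{a}_k$ is a subphrase of $e'$, no subphrase of $a$ is an evaluation
or a variable named $x$.  So an evaluation may lie under binders,
provided that they do not affect \emph{which} expression is evaluated.
Eval-free phrases are flat, and subphrases of flat phrases are flat.

We define three classes of formulas inductively.
\begin{enumerate}
\item The \emph{universal} formulas are generated from the flat
formulas by $\wedge$, $\vee$, and $\forall x:\alpha$ with $\alpha$
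flat.
\item The \emph{existential} formulas are generated from the flat
formulas by $\wedge$, $\vee$, and $\exists x:\alpha$ with $\alpha$
flat.
\item The \emph{tame} formulas are generated from the existential
formulas by $\wedge$, $\vee$, $\forall x:\alpha$ with $\alpha$ flat,
and $\exists x:\alpha$ with $\alpha$ a construction type.
\end{enumerate}
If an existential formula is not flat, or a tame formula is not
existential, then its outer form determines the last step of its
generation.  We may therefore define notions by recursion on these
classes.

A \emph{prefix} is a finite word $\pi$ in the four letters
$\forall_\tC,\forall_\tE,\exists_\tC,\exists_\tE$.  A
\emph{$\pi$-formula} is a flat formula preceded by quantifiers whose
order and types are given by $\pi$.  If $\pi$ has no existential
letter, every $\pi$-formula is universal.  If no $\exists_\tC$ stands
to the left of a universal letter, every $\pi$-formula is tame: the
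part after the last universal quantifier is existential, and the
remaining quantifiers are allowed by clause~3.

\section{Semantics}\label{sec:semantics}

The first two subsections recall~\cite[section 4]{Chiron}.

\subsection{Structures}

A \emph{frame} is a triple $(D,\in,H)$.  Here $(D,\in)$ is a model of
G\"odel's finitely many axioms for {\nbg}~\cite{Goedel}.  The members
of $D$ are \emph{classes}, and the subsets of $D$ are
\emph{superclasses}.  The words ``set'', ``ordered pair'', and
``function'', applied to classes, have their meanings in $(D,\in)$.  A
class is regarded as a superclass by passing to its extension.  The map
$H$ sends the members of $\sS\cup\sO$ injectively to nonempty sets that
are not ordered pairs, and
\[H((\,))=\emptyset,\qquad
H((e_1,\ldots,e_m))=\pr{H(e_1),H((e_2,\ldots,e_m))}.\]
Thus $H$ is injective on $\sE_L$, and $H(e)$ is the \emph{construction}
of $e$.  The image $H[\sO]$ must be the extension of a set.

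The possible values of types, terms, and formulas are the superclasses,
the members of $D\cup\{\bot\}$, and the truth values $\TRUE,\FALSE$.
Their \emph{default} values are $D$, $\bot$, and $\FALSE$.  A
\emph{structure} is a frame together with a choice function $\xi$ on
the nonempty superclasses and, for each $o\in\sO$, a total operation
$I(o)$ on values of the specified sorts.  The built-in names must meet
the following requirements.
\begin{enumerate}
\item The values of \mn{set}, \mn{class}, and \mn{expr-sym} are the
superclass of sets, $D$, and $H[\sS]$.  The value of \mn{op-names} is
the set with extension $H[\sO]$, and the value of \mn{lang} is the
superclass of its subsets.
\item \mn{in} holds of $d,d'$ iff both are classes and $d\in d'$.
\mn{term-equal} holds of $d,d',\Sigma$ iff $d$ and $d'$ are the same
member of $\Sigma$.  \mn{type-equal}, \mn{formula-equal}, \mn{not}, and
\mn{or} have their usual meanings.
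\item Let $o$ be \mn{expr-op-name}, \mn{expr}, \mn{expr-op},
\mn{expr-type}, \mn{expr-term}, or \mn{expr-formula}, and let $X$ be
the set of operator names, expressions, operators, types, terms, or
formulas, respectively.  For a class $w\subseteq H[\sO]$,
\[I(o)(w)=\{H(f): f\in X,\ H(o')\in w\text{ for each }o'\in\sO
\text{ occurring in }f\}.\]
The same formula gives $I(\mn{expr-term-type})(w,H(\beta))$, with $X$
the set of terms of type $\beta$.  For these seven names the value is
$D$ if an argument is $\bot$.  On all remaining arguments it is some
superclass other than $D$.
\end{enumerate}
Each requirement concerns one tuple of arguments at a time, and for
each tuple it permits at least one value.

\begin{rem}\label{rem:reading}
We have made two points of~\cite{Chiron} explicit: $H[\sO]$ is a set of
the frame, and \mn{lang} ranges over the subsets that exist in the
frame.  Both agree with the axioms given there, and neither is an issue
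when $L$ is finite.  Further demands, for instance that $H[\sS]$ be a
countable set of the frame, can be imposed by eval-free axioms.
\end{rem}

\subsection{Valuations}\label{subsec:val}

An \emph{assignment} is a map $\phi:\sS\to D$.  We write $\phi\res n$
for the tuple $(\phi(s_0),\ldots,\phi(s_{n-1}))$.  For
$\bar d\in D^n$, let $\phi[\bar d]$ be the result of replacing these
$n$ values by $\bar d$.  The assignments $\phi[\bar d]$ are the
\emph{finite variants} of $\phi$.

The \emph{standard valuation} $V$ of a structure assigns a value
$V_\phi(e)$ to each phrase $e$ by the clauses below.  Whenever the
condition in a clause fails, the value is the default.
\begin{enumerate}
\item Let $e=(o::k_1,\ldots,k_{m+1})(e_1,\ldots,e_m)$.  Put
$d_i=V_\phi(e_i)$ for $i\le m$ and $d_{m+1}=I(o)(d_1,\ldots,d_m)$.  The
value is $d_{m+1}$ if $d_i\in V_\phi(k_i)\cup\{\bot\}$ for each
$i\le m+1$ such that $k_i$ is a type.
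\item The value of $(x:\alpha)$ is $\phi(x)$ if
$\phi(x)\in V_\phi(\alpha)$.
\item The value of $\alpha(a)$ is the class of all values at
$V_\phi(a)$ of functions in $V_\phi(\alpha)$, if $V_\phi(a)\ne\bot$ and
this class exists.
\item The value of $\Lambda x:\alpha\dt\beta$ is the superclass of
functions $g$ such that $d\in V_\phi(\alpha)$ and
$g(d)\in V_{\phi[x\mapsto d]}(\beta)$ whenever $g(d)$ is defined.
\item The value of $b(a)$ is $V_\phi(b)(V_\phi(a))$ if $V_\phi(b)$ is a
function defined at $V_\phi(a)$.
\item The value of $\lambda x:\alpha\dt b$ is the class of pairs
$\pr{d,d'}$ of sets with $d\in V_\phi(\alpha)$ and
$d'=V_{\phi[x\mapsto d]}(b)$, if this class exists.
\item The value of $\mn{if}(A,b,c)$ is $V_\phi(b)$ or $V_\phi(c)$
according as $V_\phi(A)$ is $\TRUE$ or $\FALSE$.
\item Let $e=\star\,x:\alpha\dt B$ with $\star$ one of
$\exists,\iota,\epsilon$, and put
\[\Sigma_\phi(e)=\{d\in V_\phi(\alpha):V_{\phi[x\mapsto d]}(B)=\TRUE\}.\]
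For $\exists$ the value is $\TRUE$ if $\Sigma_\phi(e)$ is nonempty.
For $\iota$ it is $d$ if $\Sigma_\phi(e)=\{d\}$.  For $\epsilon$ it is
$\xi(\Sigma_\phi(e))$ if $\Sigma_\phi(e)$ is nonempty.
\item The value of $\quo{f}$ is $H(f)$.
\item The value of $\ev{a}_k$ is $V_\phi(f)$ if $V_\phi(a)=H(f)$ for an
eval-free phrase $f$ of the sort given by $k$ and, when $k$ is a type,
$V_\phi(f)\in V_\phi(k)$.
\end{enumerate}
This is a recursion on \emph{complexity}: first the number of
occurrences of evaluations as subphrases, then the length.  A plain
application has the value $I(o)(d_1,\ldots,d_m)$.  A construction type
that represents $X$ has the value $H[X]$.  An immediate induction gives
the following fact.
\begin{itemize}
\item[$(*)$] If no subphrase of $e$ is an evaluation, then $V_\phi(e)$
depends only on the values of $\phi$ at the names of the variables that
are subphrases of $e$.
\end{itemize}

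A \emph{standard model} $M$ is a structure with its standard valuation.
A formula is \emph{valid in $M$} if it is true under every assignment.
A \emph{theory} is a pair $T=(L,\Gamma)$, where $\Gamma$ is a set of
formulas called \emph{axioms}.  $M$ is a standard model of $T$ if all
axioms are valid in $M$, and $T\models A$ means that $A$ is valid in
every standard model of $T$.  A formula is \emph{semantically closed}
if in each standard model its value is independent of the assignment.

\subsection{Coherent Valuations}

The components $\xi$ and $I$ act on all superclasses, but only the
superclasses denoted by phrases matter.  The next lemma lets us build a
model from these alone.

Fix a frame and a set $\sA$ of assignments that is closed under finite
variants.  Let $W$ assign a value $W_\phi(e)$ of the right sort to each
phrase $e$ and each $\phi\in\sA$, and define $\Sigma^W_\phi(e)$ from
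$W$ as in clause~8.  $W$ is \emph{coherent} if the following hold.
\begin{itemize}
\item[C1.] $W$ satisfies the clause for $e$ unless $e$ is a plain
application or an $\epsilon$-term.  In clause~1, $d_{m+1}$ is read as
$W_\phi(e^\circ)$.
\item[C2.] The value of a plain application of a built-in name is
permitted for the values of its arguments.  The value of an
$\epsilon$-term $e$ lies in $\Sigma^W_\phi(e)$ if this superclass is
nonempty, and is $\bot$ otherwise.
\item[C3.] $W_\phi(e)=W_{\phi'}(e')$ in each of two situations: $e,e'$
are plain applications of the same name, and the arguments of $e$ at
$\phi$ have the same values as those of $e'$ at $\phi'$; or $e,e'$ are
$\epsilon$-terms with $\Sigma^W_\phi(e)=\Sigma^W_{\phi'}(e')$.
\end{itemize}
Every standard valuation is coherent.

\begin{lem}[Realization]\label{lem:real}
If $W$ is coherent on $\sA$, then there is a standard model on the same
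frame whose valuation agrees with $W$ on $\sA$.
\end{lem}

\begin{proof}
If $\bar d$ is the tuple of $W_\phi$-values of the arguments of a plain
application $e$ of $o$, put $I(o)(\bar d)=W_\phi(e)$.  If
$\Sigma=\Sigma^W_\phi(e)$ is nonempty for an $\epsilon$-term $e$, put
$\xi(\Sigma)=W_\phi(e)$.  These prescriptions are unambiguous by C3 and
permitted by C2.  Choose permitted values everywhere else.  This gives
a structure; let $V$ be its standard valuation.

We show $V_\phi(e)=W_\phi(e)$ for all $\phi\in\sA$ by induction on the
complexity of $e$.  Suppose $e$ is an application.  By the induction
hypothesis $V$ and $W$ agree on its arguments and on the types in its
signature.  Since $e^\circ$ has the same arguments, the value $d_{m+1}$
in clause~1 is $W_\phi(e^\circ)$.  This proves the claim if $e$ is
plain, and C1 proves it otherwise.  If $e$ is an $\epsilon$-term, then
$\Sigma_\phi(e)=\Sigma^W_\phi(e)$, and we use C2 and the definition of
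$\xi$.  In the remaining cases $V$ and $W$ obey the same clause, which
refers only to phrases of lower complexity and to assignments in $\sA$.
\end{proof}

\subsection{Locality}

Fix a standard model.  A number $n$ \emph{secures} a phrase $e$ at
$\phi$ if $n$ is adequate for $e$ and $V_\phi(a)\notin H[X_n]$ for each
subphrase $\ev{a}_k$ of $e$.  There are finitely many such subphrases,
so every sufficiently large $n$ secures $e$ at $\phi$.

\begin{lem}[Locality]\label{lem:local}
Let $e$ be flat, let $n$ secure $e$ at $\phi$, and let
$\psi\res n=\phi\res n$.  Then $V_\psi(e)=V_\phi(e)$, and $n$ secures
$e$ at $\psi$.
\end{lem}

\begin{proof}
Every subphrase of $e$ is flat and is secured by $n$ at $\phi$.  Hence
the second conclusion follows from the first, applied to the arguments
of the evaluations in $e$.  We prove the first by induction on the
length of $e$, for all $\phi$ and $\psi$.

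\emph{Case 1}: $e=\star\,x:\alpha\dt e'$.  By flatness and $(*)$, the
argument of each evaluation in $e'$ has the same value at
$\phi[x\mapsto d]$ as at $\phi$.  So $n$ secures $e'$ at
$\phi[x\mapsto d]$ for every $d$.  The induction hypothesis gives
$V_\psi(\alpha)=V_\phi(\alpha)$ and
$V_{\psi[x\mapsto d]}(e')=V_{\phi[x\mapsto d]}(e')$ for every $d$.
These values determine the value of $e$.

\emph{Case 2}: $e=\ev{a}_k$.  By the induction hypothesis $a$, and $k$
if it is a type, have the same values at $\phi$ and $\psi$.  If the
value of $a$ is $H(f)$ for an eval-free phrase $f$, then $n$ is
adequate for $f$, and $V_\psi(f)=V_\phi(f)$ by $(*)$.  So clause~10
gives the same result at $\phi$ and $\psi$.

\emph{Case 3}: $e$ has any other form.  Its value is determined by the
values of its proper subphrases at the same assignment and, if $e$ is a
variable, by the value assigned to its name.  That name is among
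$s_0,\ldots,s_{n-1}$.
\end{proof}

A formula $B$ is \emph{regular} if, whenever $B$ is false at an
assignment $\phi$ in a standard model, there is an $n$ such that $B$ is
false at every $\psi$ with $\psi\res n=\phi\res n$.  A theory is
\emph{regular} if all its axioms are regular.  It is \emph{tame} if
each of its axioms is regular or tame.

\begin{prop}\label{prop:regular}
Semantically closed formulas and universal formulas are regular.  In
particular, eval-free formulas are regular.
\end{prop}

\begin{proof}
For a semantically closed formula take $n=0$.  Flat formulas are
regular by Lemma~\ref{lem:local}, and regularity is preserved by
$\wedge$ and $\vee$.  Suppose $\alpha$ is flat, $B$ is regular, and
$\forall x:\alpha\dt B$ is false at $\phi$.  Choose
$d\in V_\phi(\alpha)$ with $B$ false at $\phi[x\mapsto d]$.  Any $n$
that secures $\alpha$ at $\phi$ and witnesses the regularity of $B$ at
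$\phi[x\mapsto d]$ is as required.
\end{proof}

\section{Examples}\label{sec:examples}

Every first-order formula about $\in$ has an obvious eval-free
counterpart in Chiron.  We use set-theoretic notation freely on this
understanding.

\subsection{Schemas}

The law of excluded middle,
$\forall z:\tE_{\rm fo}\dt\ev{z}_{\rm fo}\vee\neg\ev{z}_{\rm fo}$, is
universal.  So is the comprehension schema
\[\forall z:\tE_{\rm fo}\dt A\supset
\exists y:\tC\dt\forall x:\tV\dt(x\in y\equiv\ev{z}_{\rm fo}),\]
where $A$ is any eval-free side condition on $z$.  The inner
quantifiers belong to the flat part of the formula, because the
argument $z$ does not mention $x$ or $y$.

\subsection{The Kernel Theory}

A theory is \emph{normal} in the sense of~\cite{Chiron} if it contains
the defining axioms of the operators in sections 5 and 6.1 of that
paper.  An \emph{eval-free normal} theory consists of the eval-free
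axioms of a normal theory.

\begin{prop}\label{prop:kernel}
No normal or eval-free normal theory has a standard model.
\end{prop}

\begin{proof}
Let $x,y$ be distinct symbols that are not key words, and write $G(a)$
for $\mn{free-in}(\quo{x},a)$.  The defining axioms of \mn{free-in}
include $G(\quo{(x:\tC)})$.  They include $\neg G(\quo{\mn{type}})$ and
$\neg G(\quo{\mn{formula}})$, since a key word is not a proper
expression.  The axioms for variables, applications, and operators make
$G(\quo{(y:\tC)})$ equivalent to $G(\quo{\mn{type}})$, and hence false.
The axiom schema for evaluations has the instance
\[G(\quo{\ev{(y:\tC)}_{\rm fo}})\equiv
G(\quo{(y:\tC)})\vee G(\quo{\mn{formula}})\vee G((y:\tC)).\]
All these instances are eval-free, because \mn{eval} occurs only inside
a quotation.  The left side of the last one does not depend on $\phi$.
The right side is true if $\phi(y)=H((x:\tC))$ and false if
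$\phi(y)=H(\mn{type})$.
\end{proof}

\subsection{The Standard Numbers}

Identify each natural number with the corresponding finite ordinal of a
frame, and call these ordinals \emph{standard}.  {\nbg} defines a
function $\nu$ on $\omega$ by $\nu(0)=\emptyset$ and
$\nu(j+1)=\pr{\emptyset,\nu(j)}$.  Let $\Nat(j)$ be the eval-free
formula $j\in\omega\wedge\nu(j)\downarrow\tE$.

If $j$ is standard, $\nu(j)$ is the construction of a list of $j$ empty
lists.  If $j$ is a nonstandard member of $\omega$, one can pass from
$\nu(j)$ to its second component forever, which is impossible for a
construction.  So $\Nat$ defines exactly the standard numbers in every
standard model.

\begin{prop}\label{prop:arith}
If $T$ has a standard model, then true arithmetic is many-one reducible
to the set of eval-free formulas $A$ with $T\models A$.  Hence this set
is not arithmetical.  If $T$ is also recursively enumerable, no system
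with finite proofs and recursively enumerable axioms and rules is sound
and complete for the eval-free formulas over $T$.
\end{prop}

\begin{proof}
Relativize a sentence of arithmetic to $\Nat$.  The result has the
truth value of the original sentence in every standard model.
\end{proof}

\subsection{Well-Foundedness}\label{subsec:wf}

The choice function can stand in for additional relation symbols.  For
a set $w$, let $P(w)$ say
\[(\epsilon t:\tV\dt t=\pr{w,0}\vee t=\pr{w,1})=\pr{w,1}.\]
The two-element superclasses that occur here are distinct for distinct
$w$.  So, by changing only $\xi$, we can make $P$ define any collection
of sets.  Write $P_i(w,w')$ for $P(\pr{i,\pr{w,w'}})$ when $i=0,1$, and
$P_2(w)$ for $P(\pr{2,w})$.  These eval-free formulas can be made to
define any two binary relations and any unary relation on the sets of
any given structure.

Fix a prefix $\pi$.  Fix a finite set $F\subseteq\sS$ that contains the
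key words, four further symbols $u,v,y,z$, and one \emph{dummy} symbol
for each letter of $\pi$.  Let $\Enum$ say that $P_0$ is the graph of
an injection from the standard numbers to the constructions of the
variables $(x:\tC)$ with $x\notin F$.  This is expressible by an
eval-free sentence.  Indeed, such a construction is a list of three
items: the value of $\quo{\mn{var}}$, a member of $\tE_{\rm sy}$
different from $\quo{s}$ for each $s\in F$, and the value of
$\quo{\tC}$.  When $\Enum$ holds, let $x_0,x_1,\ldots$ be the distinct
symbols that it enumerates.

Let $J(j,z)$ be $\Nat(j)\wedge z=\nu(j)$, and let $\Num(z)$ be
$\exists j:\tV\dt J(j,z)$.  For $i=0,1$ put
\[a_i=\iota w:\tC\dt\exists j:\tV\dt J(j,z)\wedge P_0(j+i,w),\]
with bound variables different from $u,v,y,z$.  If $\Enum$ holds and
$\phi(z)=\nu(j)$ with $j$ standard, then
$V_\phi(\ev{a_i}_\tC)=\phi(x_{j+i})$.

Suppose $\pi$ has an existential letter.  Let $B^{\rm wf}_\pi$ be the
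$\pi$-formula in which one such letter binds $z$, the other letters
bind the dummy symbols, and the flat part is
\[\Enum\wedge\Num(z)\wedge\neg\exists u,v:\tV\dt
(u=\ev{a_0}_\tC\wedge v=\ev{a_1}_\tC\wedge P_1(v,u)).\]

\begin{lem}\label{lem:wf}
$B^{\rm wf}_\pi$ is valid in a standard model iff $\Enum$ holds and
there is no sequence $d_0,d_1,\ldots$ of sets with $P_1(d_{j+1},d_j)$
for all $j$.
\end{lem}

\begin{proof}
If $\Enum$ fails, the formula is false.  Suppose $\Enum$ holds.  The
dummy symbols and $u,v,z$ differ from all the $x_j$.  So the dummy
quantifiers are vacuous, and binding $u,v,z$ does not change the values
of the $x_j$.  It is immaterial whether $z$ ranges over $\tC$ or $\tE$,
since $\Num(z)$ implies $z\downarrow\tE$.  Thus the formula is false at
$\phi$ iff $\phi(x_0),\phi(x_1),\ldots$ is a sequence of the stated
kind.  Every sequence of sets arises from some $\phi$.
\end{proof}

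\subsection{All Sets of Numbers}

Suppose now that $\pi$ has a letter $\exists_\tC$ to the left of a
universal letter.  Let $B^{\rm all}_\pi$ be the $\pi$-formula in which
these two letters bind $y$ and $z$, respectively, the other letters
bind the dummy symbols, and the flat part is
\begin{align*}
&\Enum\wedge y\downarrow\tV\wedge{}\\
&\quad\bigl(\Num(z)\supset
((\exists j:\tV\dt J(j,z)\wedge P_1(j,y))\equiv
(\ev{a_0}_\tC=\quo{(\,)}))\bigr).
\end{align*}
For a set $d$, let $r(d)$ be the collection of standard numbers $j$
with $P_1(j,d)$.

\begin{lem}\label{lem:all}
$B^{\rm all}_\pi$ is valid in a standard model iff $\Enum$ holds and
$r$ maps the sets of the model onto the full power set $\Pow(\omega)$.
\end{lem}

\begin{proof}
As before, we may assume $\Enum$, ignore the dummy quantifiers, and
ignore the type of $z$.  The formula is then true at $\phi$ iff
$\{j:\phi(x_j)=\emptyset\}$ equals $r(d)$ for some set $d$.  Every
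subset of $\omega$ has the former shape for some $\phi$.
\end{proof}

\section{A Proof System}\label{sec:ps}

Fix a language $L$, a theory $T=(L,\Gamma)$, and a formula $A$ of $L$.

\subsection{Definitions}

The \emph{assertion language} is the countable first-order language
with equality that has the following vocabulary.
\begin{enumerate}
\item The binary predicate $\in$.
\item Constants $c_i$ for $i\in\omega$, constants $h_e$ for
$e\in\sE_L$, and \emph{witness constants} $p_0,p_1,\ldots$.
\item A unary predicate $Q_X$ for each of the following sets $X$:
$\sE_L$, $\sS$, $\sO$, the set Ty of types, each $X_n$, and the three
sets of eval-free types, terms, and formulas.  We write $\Con$ for
$Q_{\sE_L}$.
\item For each phrase $e$ and each $n$ adequate for $e$, a predicate
written $R_e(\bar u)$ if $e$ is a formula and $R_e(\bar u;v)$
otherwise, where $\bar u$ has length $n$.
\end{enumerate}
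Its primitive quantifier is $\exists$, and its sentences are called
\emph{assertions}.  We write $\to$ and $\leftrightarrow$ for its
implication and equivalence.

A standard model $M$ and an assignment $\phi$ determine a structure
$N(M,\phi)$ for the assertion language without witness constants.  It
expands $(D,\in)$ and interprets $c_i$, $h_e$, and $Q_X$ as
$\phi(s_i)$, $H(e)$, and $H[X]$.  The predicate $R_e$ at $\bar d$
\emph{describes} the value $V_{\phi[\bar d]}(e)$.  For a formula, this
means that $R_e(\bar d)$ holds iff the value is $\TRUE$.  For a type,
$R_e(\bar d;v)$ holds iff $v$ belongs to the value.  For a term, it
holds iff $v$ is the value.  A structure for the assertion language is
an \emph{$\omega$-structure} if every element satisfying $\Con$ is the
value of some $h_e$.

The axioms of $T$ enter proofs through the set
\[\Gamma^*=\{\forall\bar u\,R_B(\bar u):
B\in\Gamma,\ \text{the length of $\bar u$ is adequate for }B\}.\]

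For a flat phrase $e$ and a tuple $\bar u$ of adequate length $n$, let
$\Sec_e(\bar u)$ be the conjunction of the formulas
\[\neg\exists v\,(R_a(\bar u;v)\wedge Q_{X_n}(v))\]
over all subphrases $\ev{a}_k$ of $e$.  For an existential formula $B$,
define its \emph{approximation} $\Ap_B(\bar u)$ by recursion.  If $B$
is flat, it is $\Sec_B(\bar u)\wedge R_B(\bar u)$.  Otherwise $\Ap$
commutes with $\wedge$ and $\vee$, and
\[\Ap_{\exists x:\alpha.B}(\bar u)\ =\ \Sec_\alpha(\bar u)\wedge
\exists d\,(R_\alpha(\bar u;d)\wedge\Ap_B(\bar u[x\mapsto d])).\]
Here $d$ is a new variable, and $\bar u[s_i\mapsto d]$ is $\bar u$ with
its entry $u_i$ replaced by $d$.

A \emph{naming} is any map $\sigma$ from $\sS$ to the constants.  Let
$\Theta$ be a set of assertions and $B$ a tame formula.  We define when
$\Theta$ \emph{refutes $B$ at $\sigma$}.  Clauses 2--4 are used only
when clause~1 does not apply.
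\begin{enumerate}
\item An existential formula $B$ is refuted at $\sigma$ if
$\neg\Ap_B(\sigma\res n)\in\Theta$ for every $n$ adequate for $B$.
\item A conjunction is refuted at $\sigma$ if one conjunct is.  A
disjunction is refuted at $\sigma$ if both disjuncts are.
\item $\forall x:\alpha\dt B$ is refuted at $\sigma$ if, for some
constant $t$ and some $n$ adequate for $\alpha$, the assertion
$\Sec_\alpha(\sigma\res n)\wedge R_\alpha(\sigma\res n;t)$ is in
$\Theta$ and $B$ is refuted at $\sigma[x\mapsto t]$.
\item $\exists x:\alpha\dt B$, where the construction type $\alpha$
represents $X$, is refuted at $\sigma$ if $B$ is refuted at
$\sigma[x\mapsto h_e]$ for every $e\in X$.
\end{enumerate}
This definition refers only to membership in $\Theta$, and not to any
model.

\subsection{Rules of Inference}

The system $\DL$ argues by contradiction.  A \emph{derivation} of $A$
from $T$ is a rooted tree, with every node at a finite level, whose
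nodes are labeled by finite sets of assertions.  The root has the label
$\{\neg R_A(c_0,\ldots,c_{n-1})\}$, where $n$ is the least number
adequate for $A$.  Each node, with label $\Delta$, obeys one of the
following rules.  The set $K_L$ of logical axioms is given in the next
subsection.

\begin{infrule}[Contradiction]
The node has no children, and it carries a finite first-order proof of
a contradiction from $\Delta\cup K_L\cup\Gamma^*$.
\end{infrule}

\begin{infrule}[Cut]
The children have the labels $\Delta\cup\{\theta\}$ and
$\Delta\cup\{\neg\theta\}$ for some assertion $\theta$.
\end{infrule}

\begin{infrule}[Witness]
Some $\exists v\,\theta(v)$ is in $\Delta$, and the only child has the
label $\Delta\cup\{\theta(p)\}$, where the witness constant $p$ does
not occur in $\Delta$.
\end{infrule}

\begin{infrule}[Construction]
Some $\Con(t)$ is in $\Delta$, and there is one child with the label
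$\Delta\cup\{t=h_e\}$ for each $e\in\sE_L$.
\end{infrule}

The \emph{content} of a branch is the union of its labels.  A
derivation is a \emph{proof} if it satisfies the \emph{descent
condition}: the content of every infinite branch refutes some tame
member of $\Gamma$ at some naming.  In particular, every well-founded
derivation is a proof.  We write $T\vdash A$ if $A$ has a proof from
$T$, and $T\vdash_{\rm wf}A$ if it has a well-founded one.

\subsection{Axiom Schemas}

$K_L$ consists of the universal closures of the formulas below.  Each
is taken for every length of $\bar u$ that is adequate for all the
phrases in it.  No witness constant occurs in $K_L$.

We usually suppress $\bar u$ and write $R_B$ and $R_e(v)$.  Under a
binder of $x$, a superscript $d$ indicates the tuple
$\bar u[x\mapsto d]$.  The formula $R_e\approx R_f$ is
$R_e\leftrightarrow R_f$ for formulas and
$\forall v\,(R_e(v)\leftrightarrow R_f(v))$ for types and terms.  The
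formula $\mathrm{Dflt}(e)$ is $\forall v\,R_e(v)$,
$\neg\exists v\,R_e(v)$, or $\neg R_e$ according as $e$ is a type, a
term, or a formula.  We use the following formulas about $\in$:
$\mathrm{set}(v)$ and $\mathrm{fun}(g)$ have their evident meanings,
$\mathrm{pair}(w,d,y)$ says that $d,y$ are sets and $w=\pr{d,y}$, and
$\mathrm{app}(g,d,y)$ says that $g$ is a function with value $y$ at the
set $d$.

\begin{axs}[Frames]\label{ax:frames}\leavevmode
\begin{enumerate}
\item The axioms of {\nbg}.
\item For $s\in\sS\cup\sO$, $h_s$ is a nonempty set that is not an
ordered pair, and $h_s\ne h_{s'}$ for distinct $s,s'\in\sS\cup\sO$.
\item $h_{(\,)}=\emptyset$, and
$\mathrm{pair}(h_{(e_1,\ldots,e_m)},h_{e_1},h_{(e_2,\ldots,e_m)})$ for
$m\ge1$.
\item $Q_X(v)\to\Con(v)$; $Q_X(h_e)$ for $e\in X$; $\neg Q_X(h_e)$ for
$e\notin X$.
\item $\exists w\,(\mathrm{set}(w)\wedge
\forall v\,(v\in w\leftrightarrow Q_\sO(v)))$.
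\end{enumerate}
\end{axs}

\begin{axs}[Values]\label{ax:values}\leavevmode
\begin{enumerate}
\item $R_e(\bar u,c_n)\approx R_e(\bar u)$, where $\bar u$ has length
$n$.
\item $R_a(v)\wedge R_a(v')\to v=v'$ for each term $a$.
\end{enumerate}
\end{axs}

\begin{axs}[Valuation Clauses]\label{ax:clauses}
In each item, $e$ is the phrase named at its beginning.
\begin{enumerate}
\item An application $(o::k_1,\ldots,k_{m+1})(e_1,\ldots,e_m)$ that is
not plain:
\[\gamma\to R_e\approx R_{e^\circ},\qquad\neg\gamma\to\mathrm{Dflt}(e).\]
Here $\gamma$ is the conjunction of
$\forall v\,(R_{e_i}(v)\to R_{k_i}(v))$ over the $i\le m+1$ for which
$k_i$ is a type, with $e_{m+1}=e^\circ$.
\item $(s_i:\alpha)$:\quad
$R_e(v)\leftrightarrow(v=u_i\wedge R_\alpha(v))$.
\item $\alpha(a)$: with
$Y(y)=\exists g,d\,(R_\alpha(g)\wedge R_a(d)\wedge\mathrm{app}(g,d,y))$,
\[R_e(v)\leftrightarrow\bigl((\exists d\,R_a(d)\wedge
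\exists w\,\forall y\,(y\in w\leftrightarrow Y(y)))\to Y(v)\bigr).\]
\item $\Lambda x:\alpha\dt\beta$:
\[R_e(v)\leftrightarrow\bigl(\mathrm{fun}(v)\wedge\forall d,y\,
(\mathrm{app}(v,d,y)\to R_\alpha(d)\wedge R^d_\beta(y))\bigr).\]
\item $b(a)$:\quad $R_e(v)\leftrightarrow
\exists g,d\,(R_b(g)\wedge R_a(d)\wedge\mathrm{app}(g,d,v))$.
\item $\lambda x:\alpha\dt b$:
\[R_e(v)\leftrightarrow\forall w\,\bigl(w\in v\leftrightarrow
\exists d,y\,(\mathrm{pair}(w,d,y)\wedge R_\alpha(d)\wedge R^d_b(y))\bigr).\]
\item $\mn{if}(B,b,c)$:\quad $R_e(v)\leftrightarrow
((R_B\wedge R_b(v))\vee(\neg R_B\wedge R_c(v)))$.
\item $\star\,x:\alpha\dt B$: with $S_e(d)=R_\alpha(d)\wedge R^d_B$,
\begin{align*}
&R_e\leftrightarrow\exists d\,S_e(d)&&\text{if $\star$ is $\exists$},\\
&R_e(v)\leftrightarrow\forall d\,(S_e(d)\leftrightarrow d=v)
&&\text{if $\star$ is $\iota$}.
\end{align*}
\item $\quo{f}$:\quad $R_e(v)\leftrightarrow v=h_f$.
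\item $\ev{a}_k$: let $X$ be the set of eval-free phrases of the sort
given by $k$.  The axioms are
$\neg\exists w\,(R_a(w)\wedge Q_X(w))\to\mathrm{Dflt}(e)$ and, for each
$f\in X$,
\begin{align*}
&R_a(h_f)\to(R_e(v)\leftrightarrow R_f(v)\wedge R_k(v))
&&\text{if $k$ is a type},\\
&R_a(h_f)\to R_e\approx R_f&&\text{otherwise}.
\end{align*}
\end{enumerate}
\end{axs}

\begin{axs}[Choice and Built-In Operators]\label{ax:builtin}
Let $\mathrm{lang}(w)$ be $\forall v\,(v\in w\to Q_\sO(v))$.
\begin{enumerate}
\item For an $\epsilon$-term $e$, with $S_e$ defined as above,
\[R_e(v)\to S_e(v),\qquad\exists d\,S_e(d)\to\exists v\,R_e(v).\]
\item For a plain application $e$, with arguments $e_1,e_2,\ldots$, of
a name on the left, the formula on the right:
\[
\begin{array}{ll}
\mn{set}&R_e(v)\leftrightarrow\mathrm{set}(v)\\
\mn{class}&R_e(v)\\
\mn{expr-sym}&R_e(v)\leftrightarrow Q_\sS(v)\\
\mn{op-names}&R_e(v)\leftrightarrow
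 \forall w\,(w\in v\leftrightarrow Q_\sO(w))\\
\mn{lang}&R_e(v)\leftrightarrow\mathrm{lang}(v)\\
\mn{in}&R_e\leftrightarrow
 \exists v,w\,(R_{e_1}(v)\wedge R_{e_2}(w)\wedge v\in w)\\
\mn{term-equal}&R_e\leftrightarrow
 \exists v\,(R_{e_1}(v)\wedge R_{e_2}(v)\wedge R_{e_3}(v))\\
\mn{type-equal},\ \mn{formula-equal}&
 R_e\leftrightarrow(R_{e_1}\approx R_{e_2})\\
\mn{not}&R_e\leftrightarrow\neg R_{e_1}\\
\mn{or}&R_e\leftrightarrow(R_{e_1}\vee R_{e_2}).
\end{array}
\]
\item Let $e$ be a plain application of one of the other seven built-in
names.  Let $\delta$ be the conjunction of $\exists w\,R_{e_i}(w)$ over
its arguments.  Let $\gamma$ be
$\exists w\,(R_{e_1}(w)\wedge\mathrm{lang}(w))$, conjoined for
\mn{expr-term-type} with $\exists w\,(R_{e_2}(w)\wedge Q_{\rm Ty}(w))$.
The axioms are
\begin{align*}
&\neg\delta\to\mathrm{Dflt}(e),\qquad
\delta\wedge\neg\gamma\to\neg\mathrm{Dflt}(e),\qquad
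\gamma\wedge R_e(v)\to\Con(v),\\
&\gamma\wedge R_{e_1}(w)\to(R_e(h_f)\leftrightarrow\chi_f(w))
\qquad\text{for }f\in\sE_L.
\end{align*}
Here $X$ is the set attached to the name in the definition of a
structure.  For $f\in X$, $\chi_f(w)$ is the conjunction of $h_o\in w$
over the operator names $o$ in $f$.  For $f\notin X$ it is $w\ne w$.
For \mn{expr-term-type} the last axiom is taken once for each type
$\beta$, with the extra hypothesis $R_{e_2}(h_\beta)$.
\end{enumerate}
\end{axs}

\begin{axs}[Extensionality]\label{ax:ext}
Let $\bar u,\bar u'$ be disjoint tuples of variables of the same
length.
\begin{enumerate}
\item For plain applications $e,e'$ of the same name, with arguments
$e_i,e_i'$,
\[\textstyle\bigwedge_i\bigl(R_{e_i}(\bar u)\approx R_{e_i'}(\bar u')\bigr)
\to R_e(\bar u)\approx R_{e'}(\bar u').\]
\item For $\epsilon$-terms $e,e'$,
\[\forall d\,(S_e(\bar u;d)\leftrightarrow S_{e'}(\bar u';d))
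\to R_e(\bar u)\approx R_{e'}(\bar u').\]
\end{enumerate}
\end{axs}

If $L$ is effective, $K_L$ is recursively enumerable.

\subsection{Some Metatheorems}

\begin{lem}[Representation]\label{lem:rep}
Apart from the interpretation of witness constants, the
$\omega$-structures that satisfy $K_L$ are exactly the structures
$N(M,\phi)$.
\end{lem}

\begin{proof}
Each $N(M,\phi)$ is an $\omega$-structure and satisfies Axiom
Schemas~\ref{ax:frames} and~\ref{ax:values} by definition.  Let $N$ be
any $\omega$-structure that satisfies these two groups.  Put
$H(e)=h_e^N$ and $\phi(s_i)=c_i^N$.  Since $N$ is an
$\omega$-structure, the fourth frame axiom gives $Q_X^N=H[X]$.  The
other frame axioms then say that we have a frame.

For a finite variant $\psi$ of $\phi$ and a phrase $e$, choose $n$
adequate for $e$ with $\psi=\phi[\psi\res n]$.  Let $W_\psi(e)$ be the
value described by $R_e$ at $\psi\res n$.  By Axiom
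Schemas~\ref{ax:values}, this value exists and does not depend on $n$.
Conversely, every predicate $R_e$ at every tuple $\bar d$ describes
$W_{\phi[\bar d]}(e)$.

Any finitely many phrases and finite variants can be described with one
common $n$.  Hence the ten items of Axiom Schemas~\ref{ax:clauses} hold
in $N$ iff $W$ satisfies the correspondingly numbered clauses of
subsection~\ref{subsec:val}, as required in C1.  For item~10 we use
$Q_X^N=H[X]$: either the value of $a$ is $H(f)$ for exactly one
$f\in X$, or the axiom for the default value applies.  Axiom
Schemas~\ref{ax:builtin} hold iff $W$ satisfies C2.  For item~3 we use
that a subset of $\Con^N$ is determined by which of the $h_f^N$ it
contains.  Axiom Schemas~\ref{ax:ext} hold iff $W$ satisfies C3.

Thus $N$ satisfies $K_L$ iff $W$ is coherent.  If $N=N(M,\phi)$, then
$W$ is a restriction of the standard valuation and so is coherent.  If
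$W$ is coherent, Lemma~\ref{lem:real} gives a standard model $M$ with
$N=N(M,\phi)$.
\end{proof}

The next two lemmas reach assignments that are not finite variants of
$\phi$.

\begin{lem}[Approximation]\label{lem:approx}
Let $N=N(M,\phi)$, and let $\psi$ be any assignment into $M$.
\begin{enumerate}
\item Let $e$ be flat and $n$ adequate for $e$.  Then
$N\models\Sec_e(\psi\res n)$ iff $n$ secures $e$ at $\psi$.  In that
case $R_e$ at $\psi\res n$ describes $V_\psi(e)$.
\item Let $B$ be existential.  If $N\models\Ap_B(\psi\res n)$ for some
adequate $n$, then $V_\psi(B)=\TRUE$.  If $V_\psi(B)=\TRUE$, then
$N\models\Ap_B(\psi\res n)$ for all sufficiently large $n$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Part 1.} Put $\psi'=\phi[\psi\res n]$.  By the definition of
$N$, $\Sec_e(\psi\res n)$ says that $n$ secures $e$ at $\psi'$, and
$R_e$ at $\psi\res n$ describes $V_{\psi'}(e)$.  Since
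$\psi'\res n=\psi\res n$, Lemma~\ref{lem:local} applies in both
directions.

\textbf{Part 2.} We prove both statements by induction on $B$, for all
$\psi$.  The flat case follows from part~1, because all large $n$
secure $B$ at $\psi$.  The cases $\wedge$ and $\vee$ are immediate.
Let $B=\exists x:\alpha\dt B'$, and note that
$(\psi\res n)[x\mapsto d]=\psi[x\mapsto d]\res n$ for adequate $n$.  If
$\Ap_B(\psi\res n)$ holds with witness $d$, then $d\in V_\psi(\alpha)$
by part~1, and $B'$ is true at $\psi[x\mapsto d]$ by the induction
hypothesis.  Conversely, suppose $B$ is true at $\psi$ with witness
$d$.  For all large $n$, $n$ secures $\alpha$ at $\psi$ and
$\Ap_{B'}(\psi[x\mapsto d]\res n)$ holds.  By part~1,
$\Ap_B(\psi\res n)$ holds for these $n$.
\end{proof}

\begin{lem}[Refutation]\label{lem:refute}
Let $N$ expand $N(M,\phi)$ by values for the witness constants, and let
$\Theta$ be a set of assertions true in $N$.  Let $B$ be tame, let
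$\sigma$ be a naming, and put $\psi(x)=\sigma(x)^N$.
\begin{enumerate}
\item If $\Theta$ refutes $B$ at $\sigma$, then $V_\psi(B)=\FALSE$.
\item The converse holds if $\Theta$ contains every assertion true in
$N$ and every element of $N$ is the value of a constant.
\end{enumerate}
\end{lem}

\begin{proof}
We argue by induction on $B$, for all $\sigma$.

\emph{Case 1}: $B$ is existential.  By part~2 of
Lemma~\ref{lem:approx}, $B$ is false at $\psi$ iff all the assertions
$\neg\Ap_B(\sigma\res n)$ are true in $N$.  Both parts follow.

\emph{Case 2}: $B$ is a conjunction or a disjunction.  Apply the
induction hypothesis to the two components.

\emph{Case 3}: $B=\forall x:\alpha\dt B'$.  Suppose $B$ is refuted by
means of $t$ and $n$.  Then $t^N\in V_\psi(\alpha)$ by part~1 of
Lemma~\ref{lem:approx}, and $B'$ is false at $\psi[x\mapsto t^N]$ by
the induction hypothesis.  For the converse, choose
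$d\in V_\psi(\alpha)$ with $B'$ false at $\psi[x\mapsto d]$, a constant
$t$ with value $d$, and an $n$ that secures $\alpha$ at $\psi$.  Then
$\Sec_\alpha(\sigma\res n)\wedge R_\alpha(\sigma\res n;t)$ is true and
so lies in $\Theta$.  By the induction hypothesis $B'$ is refuted at
$\sigma[x\mapsto t]$.

\emph{Case 4}: $B=\exists x:\alpha\dt B'$, where $\alpha$ represents
$X$.  Since $V_\psi(\alpha)=H[X]$, $B$ is false at $\psi$ iff $B'$ is
false at $\psi[x\mapsto h_e^N]$ for every $e\in X$.  Apply the
induction hypothesis to the namings $\sigma[x\mapsto h_e]$.
\end{proof}

\subsection{Soundness}

\begin{thm}[Soundness]\label{thm:sound}
For every theory $T$ and every formula $A$, $T\vdash A$ implies
$T\models A$.
\end{thm}

\begin{proof}
Suppose $A$ has a proof, $M$ is a standard model of $T$, and
$V_\phi(A)=\FALSE$.  The $\omega$-structure $N(M,\phi)$ satisfies $K_L$
by Lemma~\ref{lem:rep}.  It also satisfies $\Gamma^*$ and the label of
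the root.

We follow a branch, interpreting each witness constant when it first
appears, so that the current label stays true.  At a Cut, interpret any
new constants arbitrarily and take the true alternative.  At a Witness,
interpret $p$ by a witness.  At a Construction, some $t=h_e$ is true
because the structure is an $\omega$-structure.  Labels only grow, so
no interpretation is ever revised.  Contradiction cannot apply to a
true label, and therefore the branch is infinite.

Interpret the unused witness constants arbitrarily.  The content of the
branch is then true.  By the descent condition it refutes a tame axiom
at some naming.  By part~1 of Lemma~\ref{lem:refute}, this axiom is not
valid in $M$, which is a contradiction.
\end{proof}

\subsection{Completeness}

Enumerate all assertions as $\theta_0,\theta_1,\ldots$, and fix an
enumeration of $K_L\cup\Gamma^*$.  The \emph{canonical derivation} of
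$A$ from $T$ is built in rounds, with round $0$ starting at the root.
Suppose round $m$ starts at a node with label $\Delta$.
\begin{enumerate}
\item If there is a first-order proof, with code at most $m$, of a
contradiction from $\Delta$ and the first $m$ members of
$K_L\cup\Gamma^*$, apply Contradiction.
\item Otherwise apply Cut to $\theta_m$.  At the child that adds
$\theta_m$, apply Witness to $\theta_m$, with the first unused witness
constant, if $\theta_m$ begins with $\exists$.  Apply Construction
there if $\theta_m$ has the form $\Con(t)$.
\item Start round $m+1$ at each of the resulting open nodes.
\end{enumerate}
If $L$ is effective and $\Gamma$ is recursively enumerable, this
labeled tree is computable, uniformly in $A$ and an index for $\Gamma$.

\begin{lem}[Model Construction]\label{lem:model}
Let $\Theta$ be the content of an infinite branch of the canonical
derivation.  There is a standard model $M$ with countably many classes
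such that:
\begin{enumerate}
\item $A$ is not valid in $M$.
\item Every regular member of $\Gamma$ is valid in $M$.
\item Every tame formula that $\Theta$ refutes at no naming is valid in
$M$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Step 1.} The set $\Theta\cup K_L\cup\Gamma^*$ is consistent,
since a proof of a contradiction would have been found in some round.
For each assertion, $\Theta$ contains it or its negation.  So $\Theta$
is maximal consistent and includes $K_L\cup\Gamma^*$.  If
$\theta_m\in\Theta$, consistency forces the branch through the child
that adds $\theta_m$ in round $m$.  Hence every member of $\Theta$ that
begins with $\exists$ has a witness in $\Theta$, and
$\Con(t)\in\Theta$ implies that some $t=h_e$ is in $\Theta$.

\textbf{Step 2.} Let $N$ be the usual term model of $\Theta$, whose
elements are the constants modulo the equations in $\Theta$.  The
assertions true in $N$ are exactly the members of $\Theta$.  By Step~1,
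$N$ is a countable $\omega$-structure that satisfies $K_L$.  By
Lemma~\ref{lem:rep}, it expands some $N(M,\phi)$.  The label of the
root says that $V_\phi(A)=\FALSE$, which proves part~1.

\textbf{Step 3.} Suppose a regular $B\in\Gamma$ is false at $\psi$.
For all large $n$, $B$ is then false at $\phi[\psi\res n]$, so
$R_B(\psi\res n)$ fails in $N$.  This is impossible because
$N\models\Gamma^*$, and part~2 follows.

\textbf{Step 4.} Suppose a tame formula $B$ is false at $\psi$.  For
each $x\in\sS$ choose a constant $\sigma(x)$ with value $\psi(x)$.  By
part~2 of Lemma~\ref{lem:refute}, $\Theta$ refutes $B$ at $\sigma$.
This proves part~3.
\end{proof}

\begin{thm}[Completeness]\label{thm:complete}
Let $T=(L,\Gamma)$ be a theory and let $A$ be any formula of $L$.
\begin{enumerate}
\item If $T$ is regular, then $T\models A$ iff $T\vdash_{\rm wf}A$.
\item If $T$ is tame, then $T\models A$ iff $T\vdash A$.
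\end{enumerate}
In both cases the canonical derivation is a proof of the stated kind
whenever $T\models A$.  It is computable if $L$ is effective and
$\Gamma$ is recursively enumerable.
\end{thm}

\begin{proof}
The implications from right to left follow from
Theorem~\ref{thm:sound}.  Let $T\models A$, and consider an infinite
branch of the canonical derivation.  The model of Lemma~\ref{lem:model}
does not validate $A$, so some $B\in\Gamma$ is not valid in it.  By
part~2 of that lemma, $B$ is not regular.  Thus, if $T$ is regular,
there is no infinite branch.  If $T$ is tame, then $B$ is a tame
formula, and by part~3 the content of the branch refutes $B$ at some
naming.  So the descent condition holds.
\end{proof}

\begin{cor}\label{cor:countable}
If $T$ is tame and $T\not\models A$, then $A$ fails in a standard model
of $T$ with countably many classes.
\end{cor}

\begin{proof}
By soundness, some infinite branch of the canonical derivation violates
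the descent condition.  Apply Lemma~\ref{lem:model} to it.
\end{proof}

\section{Complexity}\label{sec:complexity}

All classes below are lightface classes of sets of numbers, and
hardness refers to computable many-one reductions.  A set is $\Pi^2_1$
if it has the form
\[\{m:\text{ for all }\sX\subseteq\Pow(\omega),\ \theta(m,\sX)\},\]
where $\theta$ is a formula of second-order arithmetic that may also
contain atomic formulas $Y\in\sX$.  The complements of such sets are
$\Sigma^2_1$.  For the analytical hierarchy see~\cite{Rogers}.

\subsection{Upper Bounds}

\begin{lem}[Small Models]\label{lem:small}
For every theory $T$, if $T\not\models A$, then $A$ fails in a standard
model of $T$ with at most $2^{\aleph_0}$ classes.
\end{lem}

\begin{proof}
Let $M$ be a standard model of $T$ with $V_{\phi_0}(A)=\FALSE$.  There
is a set $D'\subseteq D$ of size at most $2^{\aleph_0}$ that includes
$H[\sE_L]$ and the range of $\phi_0$ and has two properties:
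\begin{enumerate}
\item[(a)] For each $\phi:\sS\to D'$, the restriction of $N(M,\phi)$ to
$D'$ is an elementary substructure.
\item[(b)] Among the superclasses $V_\phi(\alpha)$ and
$\Sigma_\phi(e)$, where $\phi$ ranges over all maps $\sS\to D'$, any
two distinct ones differ at a point of $D'$.
\end{enumerate}
To obtain $D'$, form an increasing chain of length $\omega_1$.  At each
successor stage, add the Skolem witnesses and separating points needed
for all assignments into the set constructed so far.  At limit stages
take unions.  The size stays at most
$(2^{\aleph_0})^{\aleph_0}=2^{\aleph_0}$, and every countable subset of
the union is contained in one stage.

For $\phi:\sS\to D'$, put $W_\phi(\alpha)=V_\phi(\alpha)\cap D'$ for
types and $W_\phi(e)=V_\phi(e)$ for terms and formulas.  By (a), the
values of terms lie in $D'\cup\{\bot\}$.  The substructure in (a) is an
$\omega$-structure that satisfies $K_L$, and its predicates describe
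$W$ on the finite variants of $\phi$.  By Lemma~\ref{lem:rep},
$(D',\in,H)$ is a frame and $W$ is coherent on these variants.  So $W$
satisfies C1 and C2 at every $\phi$.  Moreover,
$\Sigma^W_\phi(e)=\Sigma_\phi(e)\cap D'$.  By (b), each hypothesis of
C3 for $W$ implies the same hypothesis for $V$, and hence $W$ satisfies
C3.

Lemma~\ref{lem:real} now gives a standard model on $(D',\in,H)$.  Under
every assignment into it, each formula has the same value as in $M$.
It is therefore a model of $T$ in which $A$ is false at $\phi_0$.
\end{proof}

\begin{lem}[Upper Bounds]\label{lem:upper}
Let $T=(L,\Gamma)$ with $L$ effective and $\Gamma$ recursively
enumerable.  The set $\{A:T\models A\}$ is $\Pi^1_1$ if $T$ is regular,
$\Pi^1_2$ if $T$ is tame, and $\Pi^2_1$ in every case.
\end{lem}

\begin{proof}
If $T$ is regular, then $T\models A$ iff the computable canonical
derivation is well-founded.  This is a $\Pi^1_1$ condition.

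If $T$ is tame, then $T\models A$ iff every infinite branch of that
derivation refutes some tame axiom $B$ at some naming $\sigma$.  A
refutation can be certified by a set of pairs $(B',\sigma')$, with
$\sigma'$ a finite variant of $\sigma$, that contains $(B,\sigma)$ and
in which each pair is justified by its defining clause.  Relative to
$\sigma$ this is a set of numbers, and checking it is arithmetical in
the set, the naming, and the branch.  So the condition is $\Pi^1_2$.

In general, by Lemmas~\ref{lem:small} and~\ref{lem:real},
$T\not\models A$ iff there are a frame with $D\subseteq\Pow(\omega)$
and a coherent $W$ on all its assignments that makes every axiom true
everywhere and $A$ false somewhere.  An assignment is coded by one
subset of $\omega$.  So the frame and the relations that describe $W$
are coded by one $\sX\subseteq\Pow(\omega)$.  The frame axioms,
C1--C3, and the conditions on $\Gamma$ and $A$ quantify only over
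numbers, members of $D$, and assignments.  Hence $T\not\models A$ is a
$\Sigma^2_1$ condition.
\end{proof}

\subsection{The Trichotomy}

A lower bound needs a supply of models.  Call $L$ \emph{rich} if some
structure for $L$ has at least $2^{\aleph_0}$ sets.

\begin{prop}
A finite language is rich iff {\zf} is consistent.  If there is a
strongly inaccessible cardinal, every language is rich.
\end{prop}

\begin{proof}
{\nbg} and {\zf} are equiconsistent~\cite{Goedel,Shoenfield}.  If they
are consistent, compactness gives a model of {\nbg} with at least
$2^{\aleph_0}$ sets.  Let $H$ map $\sS\cup\sO$ injectively to the
positive standard numbers.  These are not ordered pairs, since they
contain $\emptyset$.  If $\sO$ is finite, then $H[\sO]$ is a set of the
model, so we have a frame.  Every frame expands to a structure.  For an
inaccessible $\kappa$, the same construction works in $V_{\kappa+1}$
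for any $\sO$.
\end{proof}

For a prefix $\pi$, put
\[\mathcal{C}(\pi)=
\begin{cases}
\Pi^1_1&\text{if $\pi$ has no existential letter},\\
\Pi^2_1&\text{if some $\exists_\tC$ stands to the left of a universal letter},\\
\Pi^1_2&\text{otherwise}.
\end{cases}\]

\begin{thm}[Trichotomy]\label{thm:trichotomy}
Let $L$ be effective and rich, and let $\pi$ be a prefix.
\begin{enumerate}
\item For every recursively enumerable set $\Gamma$ of $\pi$-formulas,
the set of all consequences of $(L,\Gamma)$ is in $\mathcal{C}(\pi)$.
\item There is a single $\pi$-formula $B_\pi$, containing only built-in
operator names, such that the set of eval-free consequences of
$T_\pi=(L,\{B_\pi\})$ is $\mathcal{C}(\pi)$-complete.
\end{enumerate}
\end{thm}

\begin{proof}
Part~1 follows from Lemma~\ref{lem:upper}.  Indeed, $\pi$-formulas are
universal, and hence regular, if $\mathcal{C}(\pi)=\Pi^1_1$, and they
are tame if $\mathcal{C}(\pi)=\Pi^1_2$.

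For part~2 it remains to prove hardness.  Let $Z\in\mathcal{C}(\pi)$.
We compute eval-free formulas $A_m$ such that $m\in Z$ iff
$T_\pi\models A_m$.  Each countermodel will come from one fixed
structure with at least $2^{\aleph_0}$ sets by choosing $P_0,P_1,P_2$
as in subsection~\ref{subsec:wf}.  We always choose $P_0$ so that
$\Enum$ holds.  Number quantifiers are translated by relativizing them
to $\Nat$.

\emph{Case 1}: $\mathcal{C}(\pi)=\Pi^1_1$.  Let $B_\pi$ have the flat
part $\tC=_{\rm ty}\tC$, so that it is valid in every standard model.
There is an arithmetical $\theta$ such that $m\in Z$ iff $\theta(m,Y)$
holds for all $Y\subseteq\omega$.  Let $A_m$ translate $\theta(m,Y)$,
with $P_2(j)$ for $j\in Y$.  If $m\in Z$, then $A_m$ is true in every
standard model.  If $m\notin Z$, let $P_2$ define a counterexample $Y$.

\emph{Case 2}: $\mathcal{C}(\pi)=\Pi^1_2$.  Let
$B_\pi=B^{\rm wf}_\pi$.  By Kleene's normal form for $\Sigma^1_1$
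relations, there is a relation $j\prec_{m,Y}k$, arithmetical in
$j,k,m,Y$, such that $m\in Z$ iff $\prec_{m,Y}$ has an infinite
descending sequence for every $Y\subseteq\omega$.  Let $A_m$ say that
the restriction of $P_1$ to the standard numbers differs from
$\prec_{m,Y}$, where $Y$ is the set of standard numbers that satisfy
$P_2$.  If $m\in Z$, then $A_m$ holds in every standard model of
$T_\pi$ by Lemma~\ref{lem:wf}.  If $m\notin Z$, choose $Y$ such that
$\prec_{m,Y}$ is well-founded, and let $P_1$ and $P_2$ define exactly
$\prec_{m,Y}$ and $Y$.  By the same lemma, this gives a model of
$T_\pi$ in which $A_m$ is false.

\emph{Case 3}: $\mathcal{C}(\pi)=\Pi^2_1$.  Let
$B_\pi=B^{\rm all}_\pi$.  Suppose $m\in Z$ iff $\theta(m,\sX)$ holds
for all $\sX\subseteq\Pow(\omega)$.  Obtain $A_m$ from $\theta$ as
follows.  Each variable $Y$ for a set of numbers becomes a variable $y$
of type $\tV$, with equality defined extensionally.  The formula
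$j\in Y$ becomes $P_1(j,y)$, and $Y\in\sX$ becomes
\[\exists y':\tV\dt P_2(y')\wedge
\forall j:\tV\dt\Nat(j)\supset(P_1(j,y)\equiv P_1(j,y')).\]
In a standard model of $T_\pi$ the map $r$ is onto $\Pow(\omega)$, by
Lemma~\ref{lem:all}.  Induction on $\theta$ then shows that $A_m$ has
the truth value of $\theta(m,\{r(d):P_2(d)\})$.  So $m\in Z$ implies
$T_\pi\models A_m$.  If $m\notin Z$, fix a counterexample $\sX$.  There
are at least $2^{\aleph_0}$ sets, so we can choose $P_1$ to make $r$
onto.  Let $P_2(d)$ hold iff $r(d)\in\sX$.  This gives a model of
$T_\pi$ in which $A_m$ is false.
\end{proof}

\begin{rem}
The countermodels were obtained by changing $\xi$ alone.  The lower
bounds therefore persist if one admits only a smaller class of
structures, provided that it is closed under changes of $\xi$ and has a
member with at least $2^{\aleph_0}$ sets.  In the presence of an
inaccessible cardinal, they do not depend on the reading chosen in
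Remark~\ref{rem:reading}.
\end{rem}

\begin{cor}[Optimality]
Let $L$ be effective and rich, and let $\pi$ be a prefix.  Consider a
proof system that is sound and complete for the eval-free formulas over
$T_\pi$.
\begin{enumerate}
\item If $\mathcal{C}(\pi)\ne\Pi^1_1$, its proofs cannot be countable
well-founded trees whose correctness is otherwise arithmetical.
\item If $\mathcal{C}(\pi)=\Pi^2_1$, its proofs cannot be coded by
subsets of $\Pow(\omega)$ with correctness expressed by a
parameter-free formula of second-order arithmetic about the code.
\end{enumerate}
In particular, $\vdash_{\rm wf}$ is complete over all theories with
$\pi$-formulas as axioms iff $\mathcal{C}(\pi)=\Pi^1_1$, and $\vdash$
is complete over all of them iff $\mathcal{C}(\pi)\ne\Pi^2_1$.
\end{cor}

\begin{proof}
The provable formulas would form a $\Sigma^1_2$ set in part~1 and a
$\Sigma^2_1$ set in part~2.  Each of these two classes has a universal
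set.  For $\Sigma^2_1$ one quantifies over $\sX$ together with the
satisfaction relation for $(\omega,\Pow(\omega),\sX)$.  By
diagonalization, no $\Pi^1_2$-hard set is $\Sigma^1_2$ and no
$\Pi^2_1$-hard set is $\Sigma^2_1$.  Since
$\Pi^1_2\subseteq\Pi^2_1$, both parts follow from
Theorem~\ref{thm:trichotomy}.  The well-founded proofs of $\DL$ from
$T_\pi$ are of the first kind, and all its proofs from $T_\pi$ are of
the second kind.  The positive statements are instances of
Theorem~\ref{thm:complete}.
\end{proof}

\begin{cor}
Let $L$ be rich and $\mathcal{C}(\pi)=\Pi^2_1$.  Then $T_\pi$ has a
standard model, and the least number of classes in such a model is
$2^{\aleph_0}$.  There is an explicit eval-free formula $A$ such that
$T_\pi\models A$ iff the continuum hypothesis is false.
\end{cor}

\begin{proof}
Case~3 above does not use effectiveness.  The first statement follows
from the construction in that case and Lemmas~\ref{lem:all}
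and~\ref{lem:small}.  The continuum hypothesis holds iff $\Pow(\omega)$
has a linear ordering in which every element has countably many
predecessors.  This is a $\Sigma^2_1$ sentence.  Apply the translation
of Case~3 to its negation.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given a sound proof system for the standard semantics of Chiron
that is complete for every formula over every tame theory.  Its proofs
are countable, and they can be taken well-founded when the theory is
regular.  For effective rich languages, the trichotomy tells for each
prefix whether well-founded proofs suffice, whether infinite descent is
needed, or whether even proofs of size continuum, checked in
second-order arithmetic, fall short.

Three problems remain.
\begin{enumerate}
\item Our proofs use an auxiliary assertion language.  Find a natural
complete system for regular theories whose lines are formulas of $L$
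itself.
\item Find a satisfiable replacement for the kernel that retains the
intended meaning of the substitution operators.  If its axioms are
regular or tame, Theorem~\ref{thm:complete} applies to it unchanged.
\item Identify finitely presented classes of proofs in $\DL$ that can
be checked mechanically.  By Proposition~\ref{prop:arith} none can be
complete over a satisfiable recursively enumerable theory, but they may
cover the reasoning about syntax that occurs in practice.
\end{enumerate}

\end{document}
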